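# Bayes risks, joint elicitability, and exponential polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayes risk measure is elicitable together with its Bayes estimator, as the Expected Shortfall (ES) is with the Value-at-Risk (VaR). We ask whether further Bayes risks can take the place of the estimator, and we answer this question for bounded losses and vectors of any finite length. A monetary Bayes risk measure belongs to an elicitable vector of $d$ Bayes risks if and only if it is generated by a function whose derivative solves a homogeneous linear differential equation of order $d$ with constant coefficients. The case $d=1$ is the known characterization of entropic risk measures. Under a continuity condition, the mean is the only law-invariant coherent risk measure that can be computed from such a vector. If continuously differentiable statistics may be added, then a mixture of ES at $k$ distinct positive levels needs exactly $k$ of them, however many Bayes risks are available. Nevertheless, ES can be approximated, uniformly on norm-bounded sets, by components of elicitable pairs of Bayes risks.

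**Keywords:** Bayes risk, joint elicitability, convex level sets, Expected Shortfall, optimized certainty equivalents

## 1 Introduction

Many risk measures that are not elicitable become so when they are reported together with another statistic. The best-known example is the pair (VaR, ES) of Fissler and Ziegel (2016). The general mechanism concerns the two functionals

$$\mathcal S(X)=\operatorname*{arg\,min}_{x\in\mathbb R}\mathbb E[L(x,X)],\qquad \mathcal R(X)=\min_{x\in\mathbb R}\mathbb E[L(x,X)].\tag{1}$$

The pair $(\mathcal S,\mathcal R)$ is always elicitable (Frongillo and Kash (2021)). When $\mathcal S$ is translation invariant, Embrechts et al. (2021) call $\mathcal R$ a *Bayes risk measure*. They argue that the minimum has a natural meaning as a capital requirement, whereas the minimizer does not. They also prove that entropic risk measures are the only normalized monetary Bayes risk measures which are elicitable alone.

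These two observations suggest a question. *Can a Bayes risk measure be elicited by reporting minima only?* A bank might report ES at several levels, together with variances, entropic risk measures and the optimal values of any other decision problems. Could a long enough list of this kind be elicitable?

Theorem 1 gives the answer for monetary Bayes risk measures, together with the exact length of the shortest list. Such a list exists precisely when the risk measure is generated by an exponential polynomial. No smoothness, identifiability or invariance is assumed of the other components. The reason is given in Theorem 2: on a dense open set of densities, the level sets of an elicitable vector of Bayes risks are locally parallel. In Theorem 3 we deduce that, under a continuity condition, such a vector determines no law-invariant coherent risk measure other than the mean. Theorem 4 allows continuously differentiable statistics in the list, and shows that Bayes risks cannot replace even one of the $k$ quantiles used to elicit a mixture of $k$ ES. Proposition 1 shows that these obstructions concern exact elicitation only.

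The closest earlier results are scalar. They are Theorem 4 and Corollary 3 of Embrechts et al. (2021), and Lemma 2 of Grant et al. (2000), which derives associativity from concavity and betweenness. Blier-Wong et al. (2026) use the scalar characterization in their axiomatic study of optimized certainty equivalents. For vectors, Frongillo and Kash (2021) bound the number of components of an identifiable elicitable report that determines a Bayes risk, and Jia (2026) finds this number for central moments. Such bounds do not exclude long lists of Bayes risks, which are our subject.

## 2 Vectors of Bayes risks

### 2.1 Bayes risks and Bayes risk measures

Let $\mathcal L^\infty$ be the set of bounded random losses on an atomless probability space. All functionals are law invariant, and we also evaluate them at distributions and densities. A functional $\mathcal R$ is *translation invariant* if $\mathcal R(X+c)=\mathcal R(X)+c$. It is *monetary* if it is also monotone, and *coherent* if it is moreover convex and positively homogeneous. Monetary functionals are continuous in the $\mathcal L^\infty$-norm. Loss functions are Borel and locally bounded in the outcome, so that all expectations exist.

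**Definition 1.** A *Bayes risk* is a real-valued functional of the form

$$\mathcal R(X)=\inf_{\ell\in\mathcal A}\mathbb E[\ell(X)],\qquad X\in\mathcal L^\infty,$$

where $\mathcal A$ is any set of locally bounded Borel functions. It is *attained* if the infimum is always a minimum. It is a *Bayes risk measure* if it has the form (1), where $\mathcal S(X)$ is a nonempty closed interval and $\mathcal S(X+c)=\mathcal S(X)+c$.

The first notion is much wider than the last. Every Bayes risk is concave as a function of the distribution.

Suppose that a Bayes risk measure $\mathcal R$ is itself translation invariant, and put $v=L(0,\cdot)$. Then $x+\mathbb E[v(X-x)]\ge x+\mathcal R(X-x)=\mathcal R(X)$, with equality if and only if $x\in\mathcal S(X)$. Hence, as in Lemma 1 of Embrechts et al. (2021), $\mathcal R$ equals

$$\mathcal R_v(X)=\min_{x\in\mathbb R}\psi_X(x),\qquad\text{where }\ \psi_X(x)=x+\mathbb E[v(X-x)],\tag{2}$$

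and the minimizers form the interval $\mathcal S(X)$. We call $v$ a *kernel* of $\mathcal R$. Taking $X=0$ in (2) gives

$$v(y)\ge y+\mathcal R(0),\qquad y\in\mathbb R.\tag{3}$$

If $v$ is increasing and convex, with some slope below 1 and some slope above 1, then $\mathcal R_v$ is an *optimized certainty equivalent* (OCE); see Ben-Tal and Teboulle (2007). It is a monetary Bayes risk measure with kernel $v$, and $\mathcal R_v-\mathbb E$ is not constant. We also count the mean as an OCE, with $v(y)=y$.

### 2.2 Elicitable vectors

A vector $\Gamma:\mathcal L^\infty\to\mathbb R^d$ is *elicitable* if, for some loss $L$ and every $X$, the value $\Gamma(X)$ is the unique minimizer of $r\mapsto\mathbb E[L(r,X)]$ over the range of $\Gamma$. It then has *convex level sets* (CxLS), meaning that each set of distributions $\{F:\Gamma(F)=r\}$ is convex (Osband (1985)).

A one-to-one transform $\Phi(\mathbb E[w(X)])$ of a vector of expectations is elicited by $|\Phi^{-1}(r)-w(y)|^2$. Whenever we use this fact, $\Phi$ is a Borel map on a $\sigma$-compact set, so the loss is jointly Borel by the Lusin–Souslin theorem.

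Write $D$ for differentiation. For a real monic polynomial $P$ of degree $d$, let

$$V_P=\{w\in C^\infty(\mathbb R):P(D)w'=0\}.$$

This space has dimension $d+1$, contains the constants, and is invariant under translations. As $P$ varies, its elements are the *exponential polynomials*, that is, the linear combinations of the functions $y^je^{ay}\cos by$ and $y^je^{ay}\sin by$.

### 2.3 Examples

**Example 1.**

(i) The entropic risk measure $\mathrm{ER}_\gamma(X)=\gamma^{-1}\log\mathbb E[e^{\gamma X}]$, $\gamma>0$, has kernel $(e^{\gamma y}-1)/\gamma$ and is elicitable. We set $\mathrm{ER}_0=\mathbb E$.

(ii) The mean-variance functional has kernel $y+y^2$. It is elicitable together with the mean.

(iii) For $v(y)=e^y+e^{2y}$, the OCE $\mathcal R_v$ is a function of $\mathbb E[e^X]$ and $\mathbb E[e^{2X}]$, strictly increasing in the latter. Hence $(\mathcal R_v,\mathrm{ER}_1)$ is elicitable.

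(iv) The kernel $v(y)=e^y(3+\cos y)$ is increasing and convex. The least degree of a polynomial $P$ with $v\in V_P$ is three.

(v) For $\alpha\in(0,1)$, $\mathrm{ES}_\alpha$ has kernel $y_+/(1-\alpha)$, and its estimator is the interval $\mathrm{VaR}_\alpha$ of $\alpha$-quantiles (Rockafellar and Uryasev (2002)). We set $\mathrm{ES}_0=\mathbb E$.

## 3 Characterizing jointly elicitable Bayes risk measures

Our main result applies in particular to every monetary Bayes risk measure, whether convex or not.

**Theorem 1.** *Let $\mathcal R$ be a Bayes risk measure that is translation invariant and continuous in the $\mathcal L^\infty$-norm. For each $d\ge1$, the following are equivalent:*

*(i) $\mathcal R$ is a component of an elicitable vector of $d$ Bayes risk measures;*

*(ii) $\mathcal R$ is a function of a vector of $d$ Bayes risks that has CxLS;*

*(iii) $\mathcal R$ has the form (2) with $v\in V_P$, for some real monic polynomial $P$ of degree $d$.*

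*If (ii) holds and $\mathcal R-\mathbb E$ is not constant, then any given kernel of $\mathcal R$ agrees almost everywhere with a function $v$ as in (iii). If finitely many such risk measures are functions of the same vector in (ii), then one polynomial $P$ serves for all of them.*

*Proof.* The implication (i)⇒(ii) is immediate. The implication (ii)⇒(iii) and the last two statements are proved in Appendix A.3. The idea is that, on a suitable ball of densities, all optimal losses $x+v(\cdot-x)$ lie in one space of dimension at most $d+1$. The first-order condition for $x$ makes this space invariant under $D$. This gives the differential equation on a bounded interval, and a connectedness argument shows that these intervals exhaust $\mathbb R$.

We prove (iii)⇒(i) here. First, $P$ has a real root. Otherwise $v=c+v_0$ with $c$ constant and $P(D)v_0=0$. For a root $a+ib$ with $b>0$, the operator $w\mapsto e^{a\pi/b}w+w(\cdot+\pi/b)$ lowers the degree of the polynomial $p$ in $p(y)e^{(a\pm ib)y}$. A product of such operators therefore annihilates $v_0$. This product is a positive combination of translations, which contradicts (3) as $y\to\infty$.

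Write $P(\lambda)=(\lambda-\gamma)Q(\lambda)$ with $\gamma$ real, and let $w_0=1,w_1,\dots,w_{d-1}$ be a basis of $V_Q$. Since $Q(D)v'$ is a multiple of $e^{\gamma y}$, we have $v(\cdot-x)-e^{-\gamma x}v\in V_Q$ for every $x$. Thus, for some functions $b_j$,

$$\mathcal R(X)=\min_{x\in\mathbb R}\Big\{x+e^{-\gamma x}\,\mathbb E[v(X)]+\sum_{j=0}^{d-1}b_j(x)\,\mathbb E[w_j(X)]\Big\}.$$

As the minimum is attained, it is strictly increasing in $\mathbb E[v(X)]$ when the other expectations are fixed. Each $\mathcal R_j(X)=\mathcal R(X)+\mathbb E[w_j(X)]$ is a Bayes risk measure with the same estimator as $\mathcal R$. The vector $(\mathcal R,\mathcal R_1,\dots,\mathcal R_{d-1})$ is a one-to-one transform of the expectations of $v,w_1,\dots,w_{d-1}$, and so it is elicitable. □

For $d=1$, condition (iii) and inequality (3) leave only $\mathrm{ER}_\gamma$ plus a constant, with $\gamma\ge0$. This is Corollary 3 of Embrechts et al. (2021). In Example 1, the shortest vectors in (i)–(iv) have lengths 1, 2, 2 and 3, and no finite vector exists for ES.

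*Remark 1.* Expectations of exponential polynomials also arise in dynamic programming, as the finite families of expectations that admit a backward recursion; see Rowland et al. (2019) and Marthe et al. (2023). There the statistics are assumed to be expectations. In Theorem 1, the reduction to expectations is the main part of the conclusion.

The companions $\mathcal R_j$ constructed above need not be monetary. For an OCE they can be replaced by OCEs, possibly at the cost of a longer vector. The next result is proved in Appendix A.4.

**Corollary 1.** *An OCE $\mathcal R_v$ is a component of a finite elicitable vector of OCEs if and only if $v$ is an exponential polynomial. Every elicitable pair of OCEs is a function of $(\mathrm{ER}_{\gamma_1},\mathrm{ER}_{\gamma_2})$ for some $\gamma_1,\gamma_2\ge0$.*

## 4 The local structure of elicitable Bayes risks

For $M>0$, put $\eta_M(y)=(M^2-y^2)_+^2$. Let $E_M$ be the Banach space of functions $h=g\eta_M$ with $g\in C[-M,M]$, normed by $\max|g|$. Let $E_M^0$ be the subspace on which $\int h=0$. The probability densities $g\eta_M$ with $g>0$ form a set $\mathcal U_M$, which is open and convex in a translate of $E_M^0$.

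A Bayes risk is finite, concave and upper semicontinuous on $\mathcal U_M$. It is therefore locally Lipschitz there (Phelps (1993, Propositions 1.6 and 3.3)).

**Theorem 2.** *Let $\mathbf R$ be a vector of $d$ attained Bayes risks with CxLS on $\mathcal U_M$. Every nonempty open subset of $\mathcal U_M$ contains a ball $B$ for which there are bounded Borel functions $w_1,\dots,w_r$ on $[-M,M]$, with $r\le d$, such that, for $f,\tilde f\in B$,*

$$\mathbf R(f)=\mathbf R(\tilde f)\iff\int w_jf=\int w_j\tilde f\quad\text{for all }j.$$

*If all components of $\mathbf R$ are translation invariant, then $1,w_1,\dots,w_r$ can be chosen as a basis of a space $V_P$.*

The proof is in Appendices A.1 and A.2. Its geometric content is simple. Suppose that two neighbouring level sets are not parallel. Move forward along one, move backward along the other, and take the midpoint of the two resulting distributions. The midpoint is displaced across the level sets, and by concavity no component of $\mathbf R$ can decrease to first order. Reversing both moves shows that no component can increase either, which is impossible.

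## 5 Coherent risk measures and ES

A risk measure computed from a vector of Bayes risks need not be a Bayes risk. The next result covers this possibility for coherent risk measures $\rho$ satisfying

(C) $\rho(\mathbf 1_A)\to0$ as $\mathbb P(A)\to0$.

Expectiles satisfy (C). So does every coherent Bayes risk, because $0\le\rho(\mathbf 1_A)\le\ell(0)+\mathbb P(A)(\ell(1)-\ell(0))$ for $\ell\in\mathcal A$, and $\inf_{\mathcal A}\ell(0)=0$.

**Theorem 3.** *A law-invariant coherent risk measure on $\mathcal L^\infty$ satisfying (C) is a function of a finite vector of Bayes risks with CxLS if and only if it is the mean.*

The proof is in Appendix A.5. Translation invariance and homogeneity force the optimal risk weights, at a dense set of densities, to be polynomials of bounded degree. These weights are nonnegative and increasing, so they become nearly constant on long intervals.

Thus ES needs a companion that is not a Bayes risk. We next count such companions when Bayes risks are free of charge. Consider a spectral risk measure

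$$\rho_\nu=\int_{[0,1)}\mathrm{ES}_\alpha\,\nu(\mathrm d\alpha),$$

where $\nu$ is a probability measure. Let $k(\nu)\le\infty$ be the number of points of its support in $(0,1)$.

**Theorem 4.** *Let $\mathcal R_1,\dots,\mathcal R_d$ be Bayes risks, and let $T_1,\dots,T_m:\mathcal U_1\to\mathbb R$ be continuously Fréchet differentiable. Suppose that, on $\mathcal U_1$, the vector $\Gamma=(T_1,\dots,T_m,\mathcal R_1,\dots,\mathcal R_d)$ has CxLS and $\rho_\nu$ is a function of $\Gamma$. Then $m\ge k(\nu)$.*

The proof is in Appendix A.6. The bound is sharp. If $k(\nu)$ is finite, then $\rho_\nu$ is a Bayes risk, and it is elicitable on $\mathcal U_1$ together with its $k(\nu)$ quantiles (Fissler and Ziegel (2016), Frongillo and Kash (2021)). These quantiles are continuously differentiable on $\mathcal U_1$.

*Remark 2.* Among the risk measures $\rho_\nu$, the mixtures of one ES and the mean are therefore exactly those that can be elicited on $\mathcal U_1$ with one continuously differentiable statistic and any number of Bayes risks. Embrechts et al. (2021, Section 7) conjectured that these mixtures are the only coherent Choquet risk measures elicitable with one companion. Theorem 4 confirms this for the risk measures $\rho_\nu$ and continuously differentiable companions, even if further Bayes risks are allowed.

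## 6 Approximation by elicitable pairs

An arbitrarily small change of the risk measure removes the obstruction in Theorem 1, provided that translation invariance is given up.

**Proposition 1.** *Let $\mathcal R_v$ be an OCE, for instance $\mathrm{ES}_\alpha$, and let $M,\varepsilon>0$. There is an elicitable pair $(\mathcal R_0,\mathcal R_1)$ of monotone attained Bayes risks such that $0\le\mathcal R_i(X)-\mathcal R_v(X)\le\varepsilon$ whenever $\|X\|_\infty\le M$.*

*Proof.* For $\tau,\delta>0$ and $k\in\mathbb Z$, put $a_k=\psi_X(k\tau)+\delta k^2$, and define

$$\mathcal R_0(X)=\min_{k}a_k,\qquad \mathcal R_1(X)=\min_k\,(a_k+\delta k).$$

Both are monotone attained Bayes risks dominating $\mathcal R_v$. For $\|X\|_\infty\le M$, the functions $\psi_X$ have minimizers in a common compact interval and are uniformly Lipschitz near it. The approximation follows by choosing first $\tau$ and then $\delta$ small.

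Let $k_0$ and $k_1$ be minimizers of the two problems, and put $s=(\mathcal R_1(X)-\mathcal R_0(X))/\delta$. Optimality gives $k_1\le s\le k_0$. The second differences of $(a_k)$ are at least $2\delta$, and $a_{k_1+1}-a_{k_1}\ge-\delta$, so $k_0\le k_1+1$. If $s$ is an integer, it equals $k_0$ or $k_1$, and then it solves both problems. Hence, in every case, $\lceil s\rceil$ solves the first problem and $\lfloor s\rfloor$ solves the second.

For a report $r=(r_0,r_1)$, apply this rule with $s=(r_1-r_0)/\delta$, and let $\ell_{0,r}$ and $\ell_{1,r}$ be the losses of the selected actions. Following the construction of Frongillo and Kash (2021), set

$$L(r,y)=\sum_{i=0}^1e^{-r_i}\big(\ell_{i,r}(y)-r_i-1\big).$$

Then

$$\mathbb E[L(r,X)]\ge\sum_ie^{-r_i}(\mathcal R_i(X)-r_i-1)\ge-\sum_ie^{-\mathcal R_i(X)}.$$

Both inequalities are equalities at $r=(\mathcal R_0(X),\mathcal R_1(X))$, and the second is strict elsewhere. □

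For ES and small $\tau$ and $\delta$, the functional $\mathcal R_0$ has many affine pieces on $\mathcal U_M$, with linearly independent slopes $(y-k\tau)_+/(1-\alpha)$. The functions $w_j$ in Theorem 2 must therefore be allowed to depend on the ball.

## 7 Concluding remarks

Entropic risk measures form the first level of a hierarchy. A monetary Bayes risk measure can be elicited among $d$ Bayes risks exactly when it is generated by a differential equation of order $d$ as in Theorem 1. ES lies outside this hierarchy.

Two questions remain. Corollary 1 does not give the least number of companions when all of them must be OCEs. We also do not know whether differentiability in Theorem 4 can be weakened to continuity.

## A Auxiliary results and proofs

### A.1 Level sets of maps with concave components

Describing level sets as graphs over a transversal is a standard device. Jia (2026) uses it for identifiable reports on finite outcome sets. The additional information that we need is part (c) below.

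**Lemma 1.** *Let $U$ be an open convex subset of a Banach space $E$, and let $\Gamma=(T,R):U\to\mathbb R^m\times\mathbb R^d$ have convex level sets. Suppose that $T$ is continuously differentiable and that the components of $R$ are concave and locally Lipschitz. Let $O\subset U$ be nonempty and open.*

*Then there are a point $x_0\in O$, a splitting $E=Z\oplus N$ into closed subspaces with $\dim Z\le m+d$, open balls $Z_0\subset Z$ and $N_0\subset N$ around $0$, and a Lipschitz map $A$ from $Z_0$ to the bounded linear operators $N\to Z$, with the following properties.*

*(a) The points $x_0+z+t+A(z)t$, for $(z,t)\in Z_0\times N_0$, form a neighbourhood of $x_0$ in $O$, and $\Gamma(x_0+z+t+A(z)t)=\Gamma(x_0+z)$.*

*(b) The map $z\mapsto\Gamma(x_0+z)$ is bi-Lipschitz on $Z_0$.*

*(c) For almost every $z\in Z_0$ there is a subspace $K(z)\subset Z$, of dimension at most $m$, that contains the range of the derivative of $A(\cdot)t$ at $z$ for every $t\in N$ for which this derivative exists.*

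*In particular, if $m=0$, there are a ball $B\subset O$ and a continuous linear surjection $\Lambda:E\to\mathbb R^r$, with $r\le d$, such that*

$$R(x)=R(\tilde x)\iff\Lambda(x-\tilde x)=0,\qquad x,\tilde x\in B.\tag{4}$$

*Proof.* 1. Let $r$ be the largest dimension of a subspace $Z$ such that, for some $x_0\in O$, the map $Z\ni z\mapsto\Gamma(x_0+z)$ has an injective derivative at $0$. Then $r\le m+d$. On any finite-dimensional affine slice of $O$, the derivative of $\Gamma$ has rank at most $r$ wherever it exists. If $r=0$, then $\Gamma$ is locally constant on $O$ and we are done.

Otherwise fix such $Z$ and $x_0$, and translate so that $x_0=0$. Choose a closed complement $N$, and write points as $(z,t)$. Select $r$ components of $\Gamma$, forming a map $G$, and coordinates on $Z$ such that $D_zG(0,0)$ is the identity. Give $Z$ the maximum norm.

Near the origin, all one-sided partial derivatives of $G$ in $z$ are within $1/(2r)$ of their values at the origin. This is clear for components of $T$. For a concave component, these derivatives lie between the forward and backward difference quotients with a fixed step. The quotients are continuous in $(z,t)$, and at the origin they are close to the derivative if the step is small. Hence $\Gamma$ is Lipschitz on some set $\{|z|\le\varepsilon,\ \|t\|\le\varepsilon\}\subset O$, on which

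$$|G(z,t)-G(\tilde z,t)-(z-\tilde z)|\le\tfrac12|z-\tilde z|.\tag{5}$$

This gives (b).

2\. By (5) and the contraction principle, for $(z,t)$ in a product $Z_0\times N_0$ of small balls, the equation $G(\zeta,t)=G(z,0)$ has a unique solution $\zeta=\zeta(z,t)$ with $|\zeta|\le\varepsilon$. We have $\zeta(z,0)=z$. By (5), the map $(z,t)\mapsto(\zeta(z,t),t)$ is bi-Lipschitz. Solving the same equation for $z$ shows that its image is a neighbourhood of the origin.

Fix a nonzero $t\in N_0$, and put $H(z,s)=\Gamma(\zeta(z,st),st)$ for $|s|\le1$. Bi-Lipschitz maps preserve null sets. By Rademacher's theorem and the chain rule on $Z\oplus\mathbb Rt$, the derivative of $H$ therefore has rank at most $r$ almost everywhere. The selected components of $H$ equal $G(z,0)$, so their $z$-derivative is invertible and their $s$-derivative is zero. It follows that $\partial_sH=0$ almost everywhere. As $H$ is Lipschitz, it does not depend on $s$.

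Consequently, the graph of $\zeta(z,\cdot)$ is the intersection of a level set of $\Gamma$ with $\{|\zeta|\le\varepsilon\}\times N_0$. This graph is convex, so $\zeta(z,t)=z+A(z)t$ with $A(z)$ linear. Since $\zeta$ is Lipschitz, $A(z)$ is bounded and $A$ is Lipschitz. This proves (a).

3\. Fix $t\in N_0$ and write $a(z)=A(z)t$. For small $e\in Z$, apply concavity to the points $(z+e+a(z+e),\,t)$ and $(z-e-a(z-e),\,-t)$. Using (a), we obtain, componentwise,

$$R\Big(z+\frac{a(z+e)-a(z-e)}2,\,0\Big)\ge\frac{R(z+e,0)+R(z-e,0)}2.$$

Suppose that $\Gamma(\cdot,0)$ and $a$ are differentiable at $z$. The first-order terms give $D_zR(z,0)\,a'(z)e\ge0$ for all $e$, and replacing $e$ by $-e$ gives equality. Put $K(z)=\ker D_zR(z,0)$. Since $D_z\Gamma(z,0)$ is injective by (b), we have $\dim K(z)\le m$. This proves (c), by linearity in $t$.

If $m=0$, each Lipschitz map $A(\cdot)t$ has derivative zero almost everywhere, so $A$ is constant. Then (4) holds with $\Lambda(z,t)=z-At$. □

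### A.2 Proof of Theorem 2

We call $h=g\eta_M$ *smooth* if $g\in C^1[-M,M]$. Smooth elements are dense in $E_M$ and in $E_M^0$. They belong to $C^1(\mathbb R)$, and they include all test functions on $(-M,M)$. We write $h\perp V$ if $\int wh=0$ for all $w\in V$. We use repeatedly that a linear form vanishing on the common kernel of finitely many linear forms is a combination of them.

**Lemma 2.** *Let $B\subset\mathcal U_M$ be a ball and let $\Lambda:E_M^0\to\mathbb R^r$ be linear. Consider finitely many attained Bayes risks, each taking equal values at $f,\tilde f\in B$ whenever $\Lambda(f-\tilde f)=0$. Let $V\subset L^\infty(-M,M)$ be spanned by $1$ and by all losses that are optimal for one of these Bayes risks at some smooth $f\in B$.*

*(a) We have $\ker\Lambda\perp V$, and hence $\dim V\le r+1$.*

*(b) If $f,f+h\in B$ are smooth and $h\perp V$, then each of the Bayes risks takes equal values at $f$ and $f+h$.*

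*(c) If the Bayes risks are translation invariant, then $V$ is the restriction to $(-M,M)$ of a space $V_P$ with $\deg P=\dim V-1$.*

*Proof.* Let $\ell$ be optimal for $\mathcal R$ at a smooth $f\in B$. For small $h\in\ker\Lambda$, we have $\mathcal R(f)=\mathcal R(f\pm h)\le\mathcal R(f)\pm\int\ell h$. This gives (a).

In (b), we have $\mathcal R(f+h)\le\int\ell\,(f+h)=\mathcal R(f)$, and the reverse inequality follows by symmetry. In particular, $\ell$ is also optimal at $f+h$.

For (c), translation invariance gives $\mathcal R(X)\le x+\mathbb E[\ell(X-x)]$ for all $x$. Thus the differentiable function $x\mapsto x+\int\ell(y)f(y+x)\,\mathrm dy$ is minimal at $0$, and so $1+\int\ell f'=0$. The same holds with $f+h$ in place of $f$, for every small smooth $h\perp V$. Hence $\int\ell h'=0$ for all smooth $h\perp V$. It follows that there is $w\in V$ with $-\int\ell h'=\int wh$ for all smooth $h$.

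Therefore $V$ is invariant under distributional differentiation. Let $P$ be the characteristic polynomial of $D$ acting on $V$ modulo constants. By the Cayley–Hamilton theorem, $P(D)w'=0$ for all $w\in V$. Distributional solutions of this equation are classical, and comparing dimensions gives (c). □

*Proof of Theorem 2.* Take $B$ and $\Lambda$ from (4), and apply Lemma 2 to the components of $\mathbf R$. By Lemma 2(b) and (4), every smooth $h\perp V$ satisfies $\Lambda h=0$. So each coordinate of $\Lambda$ has the form $h\mapsto\int w_jh$ with $w_j\in V$, first for smooth $h\in E_M^0$ and then, by density, on $E_M^0$. Since $\Lambda$ is onto, the functions $1,w_1,\dots,w_r$ are linearly independent. They form a basis of $V$ by Lemma 2(a), and Lemma 2(c) completes the proof. □

### A.3 Proof of Theorem 1

We first show that near-optimal values of $x$ in (2) cannot escape to infinity. We use the theorem of Sierpiński (1918): if a compact interval is a countable union of disjoint closed sets, then only one of them is nonempty. Fix a random variable $Y_0$ with mean zero and a $C^\infty$ density supported in $[-1,1]$.

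**Lemma 3.** *Let $\mathcal R$ be as in Theorem 1, with kernel $v$, and suppose that $\mathcal R-\mathbb E$ is not constant. For every sufficiently small $\varepsilon>0$ and $Y=\varepsilon Y_0$, there is $c>0$ such that $\{x:\psi_Y(x)\le\mathcal R(Y)+c\}$ is bounded.*

*Proof.* The function $u(z)=\psi_Y(-z)-\mathcal R(Y)$ is continuous and nonnegative, and its zero set $J$ is a nonempty interval. For bounded $X$ independent of $Y$,

$$\psi_{X+Y}(x)=\mathbb E[u(X-x)]+\mathbb E[X]+\mathcal R(Y).\tag{6}$$

If $u$ tends to zero at $+\infty$ or at $-\infty$, then $\mathcal R(X+Y)=\mathbb E[X]+\mathcal R(Y)$ for all such $X$. If this happened for arbitrarily small $\varepsilon$, continuity would give $\mathcal R=\mathbb E+\mathcal R(0)$. So, for small $\varepsilon$, there are $c>0$ and an increasing sequence $(b_k)_{k\in\mathbb Z}$, unbounded in both directions, with $u(b_k)>c$. Label it so that $J\subset(b_0,b_1)$, and fix $z_0\in J$.

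Suppose that $u(t)\le c$. For $p\in(0,1]$, put

$$G_p(z)=(1-p)\,u(z-t+z_0)+p\,u(z).$$

By (6), the minimizers of $G_p$ form a nonempty interval. This interval contains no $b_k$, because $G_p(t)\le pc<G_p(b_k)$. For $\delta\in(0,1)$, the sets

$$\{p\in[\delta,1]:G_p\text{ has a minimizer in }[b_k,b_{k+1}]\},\qquad k\in\mathbb Z,$$

are therefore disjoint. They are closed and cover $[\delta,1]$, and the one with $k=0$ contains $1$. By Sierpiński's theorem, every $G_p$ has a minimizer $z_p\in[b_0,b_1]$.

Now $(1-p)\,u(z_p-t+z_0)\le pc$. Letting $p\downarrow0$ along a subsequence gives $z\in[b_0,b_1]$ with $z-t+z_0\in J$. Hence $|t-z_0|\le b_1-b_0$. □

*Proof of Theorem 1, (ii)⇒(iii).* We treat finitely many risk measures at once, and we suppress their index. If $\mathcal R-\mathbb E$ is constant, we use the single loss $v(y)=y+\mathcal R(0)$. For the others we use the losses $x+v(\cdot-x)$, $x\in\mathbb R$, where $v$ is the given kernel. Choose one $Y=\varepsilon Y_0$ with $\varepsilon\le1$ for which Lemma 3 applies to all of the latter. Let $f_0$ be its density, and let $[-\kappa,\kappa]$ contain the bounded sets in that lemma.

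1\. Fix $M>\kappa+1$, and consider the open set $O=(1-\delta)f_0+\delta\,\mathcal U_M$. Suppose that $\mathcal R-\mathbb E$ is not constant. Let $x_0$ minimize $\psi_Y$, and let $x$ minimize $\psi_f$, where $f=(1-\delta)f_0+\delta f_1\in O$. Then

$$(1-\delta)\big(\psi_Y(x)-\mathcal R(Y)\big)\le\delta\big(\psi_{f_1}(x_0)-\psi_{f_1}(x)\big)\le\delta C_M,$$

where $C_M$ does not depend on $f_1$ or $x$, by (3) and the local boundedness of $v$. Thus $|x|\le\kappa$ if $\delta$ is small.

Apply Lemma 1 in $O$ to the vector in (ii). Then apply Lemma 2(c) to the risk measures under consideration. We obtain a polynomial $P_M$ of degree at most $d$ such that each $v$ agrees almost everywhere on $(-M+\kappa,M-\kappa)$ with some $w\in V_{P_M}$. By analyticity, $w$ does not depend on $M$. Hence $v=w$ almost everywhere on $\mathbb R$. Let $P$ be one of the $P_M$, multiplied by a power of the variable so that its degree is $d$.

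2\. It remains to prove (2) with $w$ in place of $v$. This is clear if $\mathcal R-\mathbb E$ is constant, so suppose that it is not. Put $\widetilde{\mathcal R}(X)=\inf_x\{x+\mathbb E[w(X-x)]\}$. Then $\widetilde{\mathcal R}=\mathcal R$ on distributions with a density. For $X$ independent of $Y_0$, conditioning on $Y_0$ gives $\widetilde{\mathcal R}(X+sY_0)\ge\widetilde{\mathcal R}(X)$. Continuity of $w$ gives $\limsup_{s\downarrow0}\widetilde{\mathcal R}(X+sY_0)\le\widetilde{\mathcal R}(X)$. Since $\mathcal R$ is continuous, $\widetilde{\mathcal R}=\mathcal R$ on $\mathcal L^\infty$.

3\. To see that the infimum is attained, it suffices to show $w\le v$ everywhere, since a minimizer for $v$ is then a minimizer for $w$. The function $\psi_Y$ is analytic and its minimizers form a bounded interval, so $x_0$ is its only minimizer.

Fix $y$, and put $\chi(x)=x+w(y+x_0-x)$. This function is continuous, and it is bounded below because $w$ inherits (3). By Lemma 3, for small $s>0$ the function $(1-s)\psi_Y+s\chi$ has a minimizer $x_s$, and $x_s\to x_0$ as $s\downarrow0$. Let $F_s$ be the mixture of $f_0$ and the point mass at $y+x_0$, with weights $1-s$ and $s$. Then

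$$(1-s)\mathcal R(Y)+s\chi(x_s)\le\widetilde{\mathcal R}(F_s)=\mathcal R(F_s)\le(1-s)\mathcal R(Y)+s\,(x_0+v(y)).$$

Thus $\chi(x_s)\le x_0+v(y)$, and letting $s\downarrow0$ gives $w(y)\le v(y)$. □

### A.4 Proof of Corollary 1

Necessity follows from Theorem 1, since a convex kernel is continuous.

For sufficiency, we may assume that $\mathcal R_v$ is not the mean. The exponential polynomial $v'$ has a finite limit at $-\infty$. An exponential polynomial that vanishes at $-\infty$ has only exponents $\lambda$ with positive real part, since each $e^{\lambda y}$ lies in the complex span of its translates. Hence $v(y)=c_0+c_1y+v_+(y)$, where the exponents of $v_+$ have real parts in some interval $(a,b)$ with $a>0$.

Let $u_1,\dots,u_n$ be a basis of the span $W$ of the translates of $v_+$. Put $w(y)=e^{ay}+e^{by}$. There is $C$ with $|u_j'|\le Cw'$ and $|u_j''|\le Cw''$. So, for $0<\varepsilon<1/C$, each $v_j=w+\varepsilon u_j$ generates an OCE. The vector

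$$(\mathcal R_v,\ \mathbb E,\ \mathrm{ER}_a,\ \mathrm{ER}_b,\ \mathcal R_{v_1},\dots,\mathcal R_{v_n})$$

is a function of the expectations of $y,e^{ay},e^{by},u_1,\dots,u_n$. We show that, for small $\varepsilon$, it also determines them, and is therefore elicitable.

Suppose that the vector takes the same value at $X$ and $\tilde X$. Then $\mathbb E[w(X-x)]=\mathbb E[w(\tilde X-x)]$ for all $x$. After a common shift, we may assume $\mathbb E[w'(X)]=1$. Now $\mathbb E[w'(X-x)]$ is at most $e^{-ax}$ for $x\ge0$ and at least $e^{-ax}$ for $x\le0$. The first-order condition $\mathbb E[v_j'(X-x)]=1$ therefore places the minimizer for $v_j$ in $[-\theta,\theta]$, where $\theta=-a^{-1}\log(1-C\varepsilon)$. The same holds for $\tilde X$.

Since the two minima agree, the difference $\mathbb E[u_j(X-x)]-\mathbb E[u_j(\tilde X-x)]$ is nonpositive at one minimizer and nonnegative at the other. It thus vanishes at some $\xi_j\in[-\theta,\theta]$. For small $\varepsilon$, the functions $u_j(\cdot-\xi_j)$ form a basis of $W$ for every choice of such $\xi_j$. So $X$ and $\tilde X$ give equal expectations to all of $W$, as required.

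For an elicitable pair of OCEs, Theorem 1 gives a common polynomial $P$ of degree two. A nonzero, nonnegative and increasing solution $v'$ of $P(D)v'=0$ involves no nonreal exponent, no term $ye^{\gamma y}$, and no negative exponent. Hence both OCEs are functions of the $\mathrm{ER}_\gamma$, where $\gamma$ ranges over the nonnegative roots of $P$. □

### A.5 Proof of Theorem 3

The mean is an elicitable Bayes risk. For the converse, let $\rho$ be a function of a vector of $d$ Bayes risks with CxLS.

By Kusuoka (2001) and Jouini et al. (2006), a law-invariant coherent risk measure on $\mathcal L^\infty$ satisfies $\rho=\sup_{g\in\mathcal G}\rho_g$, where

$$\rho_g(X)=-M+\int_{-M}^Mg(\mathbb P(X>y))\,\mathrm dy\qquad\text{for }|X|\le M.$$

Here $\mathcal G$ is the set of increasing concave functions $g$ on $[0,1]$ with $g(0)=0$, $g(1)=1$ and $\rho_g\le\rho$. The supremum is attained, by Helly's selection theorem and dominated convergence. Condition (C) gives $g(0+)=0$ for all $g\in\mathcal G$.

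1\. For $h\in E_M$, write $\bar h(y)=\int_y^Mh$. Let $f\in\mathcal U_M$ and $h\in E_M^0$ satisfy $|h|\le\theta f$ with $\theta\le1$. Since $g$ is increasing and $g(s)/s$ is decreasing, we have $|g(\bar f+\bar h)-g(\bar f)|\le\theta$. Hence $\rho$ is locally Lipschitz on $\mathcal U_M$.

Choose $g$ attaining the supremum at $f$, and put $q_f=g'(\bar f)$ and $\ell_f(y)=\int_{-M}^yq_f$ on $(-M,M)$. The function $q_f$ is nonnegative and increasing, and

$$\int q_ff=1,\qquad\int y\,q_f(y)f(y)\,\mathrm dy=\rho(f).\tag{7}$$

As $\bar f$ is strictly decreasing, $g$ is differentiable at $\bar f(y)$ for almost every $y$. By dominated convergence and Fubini's theorem, the derivative of $\rho_g$ at $f$ in direction $h\in E_M^0$ is $\int q_f\bar h=\int\ell_fh$.

2\. Let $O\subset\mathcal U_M$ be nonempty and open. By (4), on some ball $B\subset O$ with centre $f_*$ we have $\rho(f)=\phi(\Lambda(f-f_*))$. The function $\phi$ is locally Lipschitz on an open convex subset of $\mathbb R^r$, where $r\le d$. Let $B'$ be the set of $f\in B$ such that $\phi$ is differentiable at $\Lambda(f-f_*)$. For $f\in B'$, the function $\rho-\rho_g$ is minimal at $f$, and so

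$$\nabla\phi(\Lambda(f-f_*))\cdot\Lambda h=\int\ell_fh,\qquad h\in E_M^0.\tag{8}$$

Thus the span $V$ of $1$ and $\{\ell_f:f\in B'\}$ has dimension at most $d+1$.

If $h\perp V$, then (8) and Rademacher's theorem show that $\phi$ is constant in direction $\Lambda h$. For $f\in B'$ and small $h\perp V$, it follows that $f+h\in B'$, $\rho(f+h)=\rho(f)$ and $\ell_{f+h}=\ell_f$. Comparing (7) at $f$ and at $f+h$ gives $\int q_fh=\int y\,q_fh=0$. Hence $q_f$ and $y\,q_f$ agree almost everywhere with elements of $V$.

So $V$ consists of smooth functions on $(-M,M)$ and is invariant under $D$ and $yD$. Its complexification contains no $e^{\lambda y}$ with $\lambda\ne0$, because the functions $(yD)^je^{\lambda y}$, $j\ge0$, are linearly independent. Therefore $D$ is nilpotent on $V$. We conclude that $O$ contains a density $f$ for which $q_f$ is a polynomial of degree less than $d$.

3\. Let $f_0$ be the density of $Y_0$, let $M\ge2$, and take $O=(1-M^{-2})f_0+M^{-2}\,\mathcal U_M$. Let $X$ have the density $f\in O$ found in Step 2. Then $\mathbb E[X^2]\le2$ and $\mathbb P(X\ge-1)\ge1/2$. By (7) and monotonicity, $0\le q_f\le2$ on $[-M,-M/2]$. After rescaling, the equivalence of norms on polynomials of degree less than $d$ gives $|q_f'|\le C_d/M$ on $[-M,M]$. Consequently,

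$$\rho(X)-\mathbb E[X]=\operatorname{cov}(X,q_f(X))\le2C_d/M.$$

For every $g\in\mathcal G$, the function $s\mapsto g(s)-s$ is concave and nonnegative. Hence

$$(1-M^{-2})\int_{-1}^1\big(g(\bar f_0)-\bar f_0\big)\le\rho_g(X)-\mathbb E[X]\le2C_d/M.$$

Letting $M\to\infty$ shows that every $g\in\mathcal G$ is the identity. Thus $\rho=\mathbb E$. □

### A.6 Proof of Theorem 4

Suppose that $m<k(\nu)$. Choose distinct levels $\alpha_1,\dots,\alpha_{m+1}\in(0,1)$ in the support of $\nu$, and let $q_j(f)$ be the unique $\alpha_j$-quantile of $f\in\mathcal U_1$. By the implicit function theorem, $q_j$ is continuously differentiable, with

$$Dq_j(f)h=-\frac1{f(q_j(f))}\int_{-1}^{q_j(f)}h.$$

These $m+1$ forms are linearly independent on $E_1^0$.

1\. We first check that $\Gamma$ determines each $q_j$, by an argument of Frongillo and Kash (2021). If $\Gamma(f)=\Gamma(\tilde f)$, then $\rho_\nu$ takes the same value at $f$, at $\tilde f$, and at their midpoint. The midpoint concavity gap of $\mathrm{ES}_\alpha$ is nonnegative and continuous in $\alpha$, and its $\nu$-integral is zero. So it vanishes at $\alpha_j$. The minimizer in (2) for $\mathrm{ES}_{\alpha_j}$ at the midpoint is then optimal at both $f$ and $\tilde f$. Hence $q_j(f)=q_j(\tilde f)$.

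2\. Apply Lemma 1 to $\Gamma$, with base point $f_*$ and splitting $E_1^0=Z\oplus N$. Abbreviate $q_j(z)=q_j(f_*+z)$ and $h_{z,t}=t+A(z)t$. Step 1 and Lemma 1(a) give

$$\int_{-1}^{q_j(z)}h_{z,t}=0,\qquad z\in Z_0,\ t\in N.\tag{9}$$

The forms $Dq_j(f_*+z)$ thus vanish on $\{h_{z,t}:t\in N\}$, which is a complement of $Z$. Their restrictions $q_j'(z)$ to $Z$ are therefore linearly independent. In particular, each level set of $q_j$ in $Z_0$ has Lebesgue measure zero.

Fix a countable dense set $N_1\subset N$. For almost every $z$, Lemma 1(c) applies to all $t\in N_1$. Since $\dim K(z)\le m$, there is a nonzero $\beta\in\mathbb R^{m+1}$ such that $\sum_j\beta_j\int_{-1}^{q_j(z)}h=0$ for all $h\in K(z)$. Differentiate (9) in $z$, multiply by $\beta_j$, and sum over $j$. The terms containing the derivative of $A(\cdot)t$ cancel, leaving

$$\sum_{j}\beta_j\,h_{z,t}(q_j(z))\,q_j'(z)=0,\qquad t\in N_1.$$

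By linear independence and density, for almost every $z$ there is an index $j$ such that

$$h_{z,t}(q_j(z))=0\quad\text{for all }t\in N.\tag{10}$$

3\. For $q\in(-1,1)$, let $e_q$ be the form $h\mapsto h(q)/\eta_1(q)$ on $E_1^0$. Define $\Lambda_z(\tilde z+t)=\tilde z-A(z)t$ for $\tilde z\in Z$ and $t\in N$. Its kernel is $\{h_{z,t}:t\in N\}$. So (10) says that $e_{q_j(z)}=\xi\circ\Lambda_z$ for some $\xi\in Z^*$.

Since $A$ is continuous and $Z$ is finite-dimensional, the set of all forms $\xi\circ\Lambda_z$ is separable in the dual norm. The forms $e_q$ are at mutual distance at least $1$, so only countably many of them belong to this set. Hence almost all of $Z_0$ is covered by countably many level sets of the $q_j$. These have measure zero, a contradiction. □
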